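# The Price of Affine Policies in Safe Control with Noisy Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers a linear system with $n$ states, bounded disturbances, noisy partial measurements, and affine constraints that must hold at every stage. Tractable safe controllers for such systems usually search over affine policies. We determine, up to logarithmic factors, how much this restriction can lose.

If any controller is safe over a horizon $T$, then an affine policy is safe for disturbances smaller by a factor $O((n+\log T)\log^2T)$. This holds for time-varying systems, one-sided constraints, all symmetric convex disturbance sets, and any number of sensors and actuators. For box disturbances and problems of polynomial size, the factor improves to $\tilde O(\sqrt n)$. Both powers of $n$ are optimal. For stable time-invariant systems, we obtain a stationary policy that is safe forever, and hence safe online control without assuming that a safe linear policy exists.

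## 1 Introduction

Online learning has been brought to control problems with hard constraints. Li, Das, and Li (2021) proposed OGD-BZ, which keeps a disturbed linear system inside a polytope and achieves $\tilde O(\sqrt T)$ regret. It searches over policies that are linear in past disturbances, since robust constraints on such policies are convex. Robust model predictive control and adjustable robust optimization use affine policies for the same reason.

This approach needs a safe policy in the class to exist. Li, Das, and Li assume that one does, remark that the assumption is hard to verify, and leave more general policies for future work. Two common features make the assumption especially hard to judge.

Firstly, the state is seldom measured exactly. A general safe controller then tracks the whole set of states consistent with its measurements, and no fixed number of parameters describes this set.

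Secondly, constraints are often one-sided. A nonlinear controller can stay near a boundary and make occasional large moves away from it. An affine policy must reserve equal room on both sides.

This leads to the following question.

*Q: if some controller keeps the system safe using noisy measurements, how large are the disturbances that an affine policy is guaranteed to withstand?*

**Our Contributions.** We answer this question up to logarithmic factors.

- Affine policies lose a factor of at most $\tilde O(n)$ in the disturbance level, whatever the numbers of inputs, sensors, and constraints (Theorem 1).
- For box disturbances and problems of polynomial size, they lose at most $\tilde O(\sqrt n)$ (Theorem 2). A linear program therefore approximates the safety limit of all nonlinear output-feedback controllers within this factor.
- Both orders are attained. Noisy sensors can force a loss of $\Omega(n)$ under symmetric box constraints. One-sided constraints can force it under exact measurements (Theorem 3).
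- For stable time-invariant systems, a condition number replaces the horizon inside the logarithms, and the policy is stationary (Theorem 4). This yields safe online control from noisy measurements (Corollary 1).

The proof rests on one observation. An obstruction to all affine policies turns any nonlinear controller into a vector field with large constant divergence. This field splits into dyadic pieces, each of which is effectively $4n$-dimensional, however much memory the controller uses. Integration by parts then bounds the divergence.

**Related Work.**

*Safe online control.* Jiang, Hutchinson, and Alizadeh (2025) extend OGD-BZ to convex constraints and adversarial disturbances. They also assume exact measurements and a strictly safe linear policy.

*Affine policies.* We use the purified-output policies of Ben-Tal, Boyd, and Nemirovski (2006). Simchowitz, Singh, and Hazan (2020) use the same idea in online control. Bertsimas, Iancu, and Parrilo (2010) prove that affine policies are optimal for scalar systems with observed disturbances. Bertsimas and Goyal (2012) give square-root bounds for a class of two-stage problems. Neither result covers multidimensional multistage problems or hidden states.

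*Peak-to-peak control.* Dahleh and Shamma (1992) compare linear and nonlinear controllers, and Stoorvogel (1995) shows that nonlinear ones can be strictly better. Shamma and Tu (1999) treat output feedback through set-valued observers. We know of no earlier bound on the output-feedback gap that depends only on the state dimension and logarithms of the horizon.

*Techniques.* Linearizing a map by averaging is classical (Lindenstrauss 1964), as is the dyadic splitting of a triangular array. Lemma 4 adapts the bound $\gamma_2\le\sqrt{\text{rank}}$ (Linial et al. 2007). Our first lower bound combines the large projection constant of Euclidean space with the representations of Kashin (1977); see also Lyubarskii and Vershynin (2010).

**Notations and Conventions.** For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Subscripts $I,J$ restrict stacked vectors and matrices to sets of stages. A cube is a unit ball of $\|\cdot\|_\infty$. The notation $\tilde O$ hides logarithmic factors.

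## 2 Problem Formulation

Let $T\ge1$ and $x_0=0$. For $0\le t<T$, consider
$$x_{t+1}=A_tx_t+B_tu_t+E_tw_t,\qquad y_{t+1}=C_tx_{t+1}+F_tw_t. \tag{1}$$
Here $x_t\in\mathbb R^n$, all other dimensions are arbitrary, and the matrices are known. The vector $w_t$ contains both process and sensor noise. Its shape is given by a compact convex set $\mathcal W_t=-\mathcal W_t$ with nonempty interior. Let $\mathcal W=\prod_t\mathcal W_t$.

For $0\le t\le T$, the pair $z_t=(x_t,u_t)$ must lie in a nonempty bounded polytope $\mathcal Z_t$. For the stacked trajectory $z$, we write all the constraints as
$$a_i^\top z\le d_i,\qquad 1\le i\le N_c, \tag{2}$$
where $a_i$ involves a single stage $t(i)$. Let $N_w$ be the dimension of the stacked disturbance $w$.

**Definition 1 (Safe controller).** A controller chooses each $u_t$ as a Borel function of $y_1,\dots,y_t$. It is *safe at level $\alpha>0$* if (2) holds for every $w\in\alpha\mathcal W$. It is an *affine policy* if these functions are affine.

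The dynamics of Li, Das, and Li are the time-invariant case with $E_t$ and $C_t$ the identity, $F_t=0$, and $\mathcal W$ a cube.

## 3 Preliminaries

### 3.1 Purified Outputs

Let $x^0_t$ be the state of (1) under zero input, and set $\eta_t=C_tx^0_{t+1}+F_tw_t$. The controller obtains $\eta_t$ from $y_{t+1}$ by subtracting the effect of its own inputs. Stacking gives
$$z=Pw+Ru,\qquad \eta=Ow,$$
where $R$ and $O$ are block lower triangular and $P$ is strictly so.

By induction on $t$, every controller can be written as $u_t=\varphi_t(\eta_0,\dots,\eta_{t-1})$. The affine policies are exactly
$$u=\bar u+M\eta,\qquad M_{ts}=0\ \text{ for } s\ge t.$$

### 3.2 Robust Constraints

Such a policy is safe at level $\alpha$ if and only if, for all $i$,
$$g_i(\bar u,M):=a_i^\top R\bar u+\alpha\max_{w\in\mathcal W}a_i^\top(P+RMO)w-d_i\le0. \tag{3}$$
These constraints are convex. When $\mathcal W$ is a cube, the maximum is an $\ell_1$ norm, so (3) is a linear program of polynomial size.

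## 4 Theoretical Results

**Preparation.** Let $L=\lceil\log_2(T+1)\rceil$ and define
$$\rho_1=44(4n+L)L^2,\qquad \rho_2=256L\sqrt{n\ln(4N_w)\ln(4N_c)}.$$

**Safety of Affine Policies**

**Theorem 1 (General bound).** *If some controller is safe at level $\alpha$, then an affine policy is safe at level $\alpha/\rho_1$.*

**Theorem 2 (Box disturbances).** *If $\mathcal W$ is a cube, Theorem 1 also holds with $\rho_2$ in place of $\rho_1$.*

**Theorem 3 (Lower bounds).** *There is a universal constant $K$ with the following property. In each case below, there is a time-invariant system with cube disturbances and a controller that is safe at level 1 for every horizon, such that the stated conclusion holds.*

*(a) (Noisy sensors.) Let $b$ divide $p$, and let $n=4p$. The constraints are symmetric boxes, there are $n$ inputs, and $w_t$ has at most $p+(p/b)5^b$ coordinates. For $T\ge3$, no affine policy is safe at level $K/\sqrt{nb}$.*

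*(b) (One-sided constraints.) Let $n=2p$. The state is measured exactly. For $T\ge2$, no affine policy is safe at a level above $6/n$.*

**Discussions:** Taking $b=p$ in (a) shows that the factor $n$ in Theorem 1 is necessary. Taking $b=1$ shows that the factor $\sqrt n$ in Theorem 2 is necessary for problems of linear size. Values $b\ge\log p$ show that its factor $\sqrt{\ln N_w}$ is necessary too. The examples with loss $\Omega(n)$ are exponentially large, and by Theorem 2 they cannot have polynomial size.

**Remark 1.** Theorem 1 holds for all compact convex $\mathcal Z_t$. Approximate them by decreasing sequences of polytopes and take a limit of the bounded pairs $(R\bar u,RMO)$.

Under exact state measurement, the theorem also covers convex stage costs $c_t$. Add a bounded input $v_t\ge c_t(z_t)$ and one state that sums it. With $n+1$ in place of $n$, an affine policy at level $\alpha/\rho_1$ then matches the worst-case cost of any given safe controller at level $\alpha$.

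**Stationary Policies and Regret**

Consider the time-invariant system
$$x_{t+1}=Ax_t+Bu_t+w^x_t,\qquad y_{t+1}=Cx_{t+1}+Fw_t^y,$$
with $u_t\in\mathbb R^m$ and cube disturbances $w_t=(w^x_t,w^y_t)$. Assume that $\kappa=\sum_{t\ge0}\|A^t\|_\infty$ is finite. For a stabilizable system with exact measurements, a preliminary feedback achieves this.

Assume that $\mathcal Z_t=\mathcal Z$ contains the origin-centered $\ell_\infty$ ball of radius $r_0>0$ and lies in the one of radius $r_1$. Set
$$H=\lceil12(n+m)\kappa^2r_1/r_0\rceil,$$
and let $\rho=\min(\rho_1,\rho_2)$, evaluated at horizon $2H$.

A stationary policy $\theta=(\bar u,M^{[1]},\dots,M^{[H]})$ plays
$$u_t=\bar u+\sum_{j=1}^HM^{[j]}\eta_{t-j},$$
with $\eta_t=0$ for $t<0$. Let $z_t(\theta)$ be its trajectory from the equilibrium state $(\mathrm{Id}-A)^{-1}B\bar u$.

**Theorem 4 (Stationary policies).** *If some controller is safe at level $\alpha$ over the horizon $2H$, then some $\theta^\circ$ satisfies $z_t(\theta^\circ)\in\frac34\mathcal Z$ for all $t\ge0$ and all disturbances of level $\alpha/(2\rho)$. If $\mathcal Z=-\mathcal Z$, one can take $\bar u=0$.*

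**Corollary 1 (Online control).** *In this setting, let the disturbance level be $\alpha/(2\rho)$, and let $\Omega$ be the set of stationary policies that are safe forever at this level. Start at the equilibrium of $\theta^\circ$. Let the costs $c_t$ be adversarial, convex, and uniformly Lipschitz, with a subgradient at $z_t$ revealed after stage $t$.*

*For all sufficiently large $T$, online gradient descent with a buffer zone is safe and satisfies*
$$\sum_{t=0}^Tc_t(z_t)-\min_{\theta\in\Omega}\sum_{t=0}^Tc_t(z_t(\theta))=O(\sqrt T).$$

### 4.1 Proof of Theorem 1

By rescaling $E_t$ and $F_t$, assume $\alpha=1$. We use three lemmas, which are proved in Section 5. The first describes the obstruction to affine policies.

**Lemma 1 (Certificate).** *Suppose no affine policy is safe at level $1/\rho$. Then there are weights $q_i\ge0$ and points $w^i\in\mathcal W$ such that $S=\sum_iq_iw^ia_i^\top$ and $\beta=\sum_iq_id_i$ satisfy*
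$$\sum_iq_ia_i^\top R=0,\qquad (OSR)_{st}=0\ \ (s<t),\qquad \operatorname{tr}(SP)>\rho\beta. \tag{4}$$

The second turns a safe controller into a field with constant divergence.

**Lemma 2 (Smoothing).** *Suppose also that some controller is safe at level 1. Then there is a smooth map $Z(w)=\frac12Pw+RU(w)$, with $U_t(w)$ depending only on $(Ow)_{<t}$, such that*
$$\operatorname{tr}(S\nabla Z(w))=\tfrac12\operatorname{tr}(SP)\quad\text{for all }w.$$
*For $w\in\mathcal W$, the weighted slacks $\zeta_i(w)=q_i(d_i-a_i^\top Z(w))$ are nonnegative and sum to at most $2\beta$.*

Next we split the trace. Each dyadic subinterval of $\{0,\dots,2^L-1\}$ of length at least two defines a *block* $k=(I,J)$. Here $I$ is its left half, and $J$ is its right half intersected with $[0,T]$. Discard blocks with empty $J$.

There are fewer than $2^L$ blocks. Each pair $s<t$ lies in exactly one $I\times J$. Each stage lies in at most $L$ of the sets $I$ and at most $L$ of the sets $J$.

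Let $\zeta^k=(\zeta_i)_{t(i)\in J}$, and let $Y_k$ be the matrix with columns $w^i_I$ for $t(i)\in J$. Then $S_{IJ}Z_J$ equals a constant minus $Y_k\zeta^k$. Since $Z_t$ depends only on $w_{<t}$, Lemma 2 gives
$$\tfrac12\operatorname{tr}(SP)=-\sum_k\operatorname{tr}\Big(Y_k\frac{\partial\zeta^k}{\partial w_I}\Big), \tag{5}$$
$$\sum_k\|\zeta^k(w)\|_1\le2\beta L\qquad(w\in\mathcal W). \tag{6}$$

The third lemma is where the state dimension enters.

**Lemma 3 (Dimension of a block).** *For each block there are a linear map $\Lambda_k$ and a subspace $\mathcal T_k$ such that:*

*(i) $\zeta^k$ depends on $w_I$ only through $\Lambda_kw_I$;*

*(ii) when only $w_I$ varies, $\zeta^k$ stays in a translate of $\mathcal T_k$;*

*(iii) $V_k=\Lambda_kY_k\mathcal T_k$ has dimension at most $4n$.*

*Proof of Theorem 1.* Suppose the conclusion fails, and take the certificate with $\rho=\rho_1$. We average (5) over a random disturbance.

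By (i) and (ii), the Jacobian in the $k$th term has the form $G\Lambda_k$, where $G$ has range in $\mathcal T_k$. The trace in that term is therefore $\operatorname{tr}(\Lambda_kY_kG)$. This operator has range in $V_k$, so its trace equals that of its restriction to $V_k$. In particular, blocks with $V_k=0$ can be dropped.

*Step 1: the random disturbance.* The set $V_k\cap\Lambda_k\mathcal W_I$ is the unit ball of a norm $\|\cdot\|_k$ on $V_k$. Draw independent vectors $\xi_k\in V_k$ with densities proportional to $(1-\|\xi\|_k)_+^L$.

Let $h_k$ be the point of $\mathcal W_I$ of least Euclidean norm with $\Lambda_kh_k=\xi_k$, extended by zero outside $I$. Then
$$w=\frac1L\sum_kh_k$$
lies in $\mathcal W$.

*Step 2: integration by parts.* Condition on all the vectors except $\xi_k$, and write $\mathbb E_k$ for the remaining expectation. By (i), $\zeta^k$ is a smooth function of $\xi_k/L$. By (ii), the field
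$$v(\xi_k)=\Lambda_kY_k(\zeta^k-\mathbb E_k\zeta^k)$$
takes values in $V_k$. Since the columns of $Y_k$ lie in $\mathcal W_I$,
$$\|v\|_k\le\|\zeta^k\|_1+\mathbb E_k\|\zeta^k\|_1.$$

The $k$th trace in (5) equals $L\operatorname{div}v$. The density is Lipschitz and compactly supported. Almost surely, the gradient of its logarithm has dual norm at most $\Gamma_k=L/(1-\|\xi_k\|_k)$. Hence
$$-\mathbb E_k\operatorname{div}v\le\mathbb E_k\big[\Gamma_k\|\zeta^k\|_1\big]+\mathbb E\Gamma_k\cdot\mathbb E_k\|\zeta^k\|_1.$$
Summing over the blocks and using (5) and (6), we obtain
$$\tfrac12\operatorname{tr}(SP)\le4\beta L^2\,\mathbb E\max_k\Gamma_k.$$

*Step 3: the maximum.* With $r=\dim V_k$, radial integration gives
$$\mathbb E(1-\|\xi_k\|_k)^{-L}=\frac{\int_0^1s^{r-1}ds}{\int_0^1s^{r-1}(1-s)^Lds}=\binom{r+L}{L}.$$
By (iii), this is at most $(e(4n+L)/L)^L$. Therefore
$$\mathbb E\max_k\Gamma_k\le\Big(\sum_k\mathbb E\Gamma_k^L\Big)^{1/L}\le2e(4n+L).$$
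It follows that $\operatorname{tr}(SP)\le16e(4n+L)L^2\beta\le\rho_1\beta$, which contradicts (4). ∎

### 4.2 Proof of Theorem 2

We average (5) over a Gaussian disturbance, supplied by the next lemma.

**Lemma 4 (Gaussian factorization).** *Let $Y$ have entries in $[-1,1]$. Let $\Lambda$ be a linear map and $\mathcal T$ a subspace with $\dim\Lambda Y\mathcal T\le r$, where $r\ge1$. There is a centered Gaussian vector $(\xi,\psi)$ whose coordinates have variance at most $2\sqrt r$, such that $Y'=\mathbb E\xi\psi^\top$ satisfies $\Lambda(Y'-Y)\mathcal T=0$.*

*Proof of Theorem 2.* Suppose the conclusion fails, and take the certificate with $\rho=\rho_2$. Apply Lemma 4 independently to each block, and put $\sigma^2=4\sqrt n$. The entries of $Y_k'$ are bounded by $\sigma^2$.

We may replace $Y_k$ by $Y'_k$ in (5), because
$$\operatorname{tr}((Y'_k-Y_k)G\Lambda_k)=\operatorname{tr}(\Lambda_k(Y'_k-Y_k)G)=0.$$

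Extend the Gaussian vectors by zero and define
$$w=\frac1\lambda\sum_k\xi_k,\qquad \Psi=\sum_k\psi_k,\qquad\lambda^2=8\sigma^2L\ln(4N_w).$$
Each coordinate of $\lambda w$ and of $\Psi$ has variance at most $\sigma^2L$. Thus
$$\Pr(\|w\|_\infty\le\tfrac12)\ge\tfrac12,\qquad\mathbb E\|\Psi\|_\infty\le\sqrt{2\sigma^2L\ln(2N_c)}.$$

Choose a smooth function $\chi$ with values in $[0,1]$ that equals one on $\frac12\mathcal W$, vanishes outside $\mathcal W$, and has $\|\nabla\chi\|_1\le4$. Such a function is obtained by mollifying a function of $\|w\|_\infty$. Gaussian integration by parts gives
$$-\mathbb E\Big[\chi\operatorname{tr}\Big(Y'_k\frac{\partial\zeta^k}{\partial w_I}\Big)\Big]=-\lambda\,\mathbb E[\chi\,\psi_k^\top\zeta^k]+\mathbb E[(\nabla_I\chi)^\top Y'_k\zeta^k].$$

Sum over $k$. Since $\operatorname{tr}(SP)>0$ and $\mathbb E\chi\ge\frac12$, Lemma 2, (5), and (6) yield
$$\tfrac14\operatorname{tr}(SP)\le2\beta\lambda\,\mathbb E\|\Psi\|_\infty+8\beta\sigma^2L\le16\beta\sigma^2L\sqrt{\ln(4N_w)\ln(4N_c)}.$$
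Hence $\operatorname{tr}(SP)\le\rho_2\beta$, which contradicts (4). ∎

### 4.3 Proof of Theorem 3

**Proof of (a).** We use Kashin's theorem (Kashin 1977; Szarek 1978) in the following form. There is a universal $c_0>0$ such that, with probability above $1/2$, all vectors in a uniformly random $2p$-dimensional subspace of $\mathbb R^{3p}$ satisfy
$$\|v\|_1\ge c_0\sqrt{3p}\,\|v\|_2. \tag{7}$$
By a union bound, there is an orthogonal matrix $[Q_1\ Q_2\ Q_3]$, with $p$ columns in each part, such that (7) holds on the ranges of both $[Q_1\ Q_2]$ and $[Q_1\ Q_3]$.

*The system.* Take $x^1,x^2,u^1\in\mathbb R^p$, $x^3\in\mathbb R^{2p}$, and $u^2\in\mathbb R^{3p}$, with
$$x^1_{t+1}=w^x_t,\qquad x^2_{t+1}=x^1_t-u^1_t,\qquad x^3_{t+1}=\binom{x^2_t}{0}-\frac{[Q_1\ Q_3]^\top u^2_t}{\sqrt{3p}}.$$

Split the coordinates of $\mathbb R^p$ into groups of size $b$. In each group, take a $\frac12$-net of the Euclidean unit sphere with at most $5^b$ points. Let all these unit vectors be the rows of $\Theta$. The measurement is
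$$y_{t+1}=(\Theta x^1_{t+1}+w^y_t,\ x^2_{t+1}).$$
With $\mu=4\sqrt{p/b}$, the constraints are
$$\|x^1\|_\infty\le1,\quad\|u^1\|_\infty\le1,\quad\|x^2\|_\infty\le\mu,\quad\|u^2\|_\infty\le\mu/c_0,\quad x^3=0.$$

*A safe controller.* Play $u_0=0$. Afterwards, let $u^1_t$ be the least-norm point of the cube that is consistent with the current measurement of $x^1_t$. Then $\|\Theta(x^1_t-u^1_t)\|_\infty\le2$. The error has Euclidean norm at most 4 in each group, so $\|x^2_{t+1}\|_2\le\mu$.

By (7), the image of the cube under $[Q_1\ Q_3]^\top/\sqrt{3p}$ has support function at least $c_0\|\cdot\|_2$. It therefore contains the Euclidean ball of radius $c_0$. Hence some admissible $u^2_t$ makes $x^3_{t+1}=0$, and we choose the one of least norm.

*Affine policies.* Suppose an affine policy is safe at level $\alpha$. For some matrix $G$, the input $u^1_1$ is a constant plus $G(\Theta w^x_0+w^y_0)$. The response of $x^2_2$ to $w_0$ is then $[\mathrm{Id}-G\Theta,\ -G]$. Since $\Theta$ has unit rows, the columns $g_j$ of this response satisfy
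$$\sum_j\|g_j\|_2\ge\operatorname{tr}(\mathrm{Id}-G\Theta)+\operatorname{tr}(G\Theta)=p.$$

Let $m_j$ be the corresponding columns of the response of $u^2_2$. The constraint $x^3_3=0$ forces $Q_3^\top m_j=0$ and $Q_1^\top m_j=\sqrt{3p}\,g_j$. Thus $m_j$ lies in the range of $[Q_1\ Q_2]$, and (7) gives $\|m_j\|_1\ge3c_0p\|g_j\|_2$.

Summing the constraints on the $3p$ coordinates of $u^2_2$ gives
$$3c_0p^2\alpha\le\alpha\sum_j\|m_j\|_1\le3p\mu/c_0.$$
Hence $\alpha\le8/(c_0^2\sqrt{nb})$, and we take $K=9/c_0^2$.

By the compactness argument of Remark 1, the conclusion persists when $x^3=0$ is relaxed to a sufficiently small box. So the constraints can also be taken to have nonempty interior.

**Proof of (b).** Use one input $u_v$ for each $v\in\{-1,1\}^p$, and let
$$x^1_{t+1}=w_t,\qquad x^2_{t+1}=x^1_t-\sum_vu_{t,v}\,v.$$
The constraints are
$$\|x^1\|_\infty\le1,\quad\|x^2\|_\infty\le1/p,\quad u_v\ge-2^{-p},\quad\sum_vu_v\le1.$$
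The controller $u_{t,v}=\prod_j(1+v_jx^1_{t,j})/2$ writes $x_t^1$ as a convex combination of vertices, so it is safe at level 1.

Suppose an affine policy is safe at level $\alpha$, and write $u_{1,v}=\bar u_v+m_v^\top w_0$. The input constraints give $\alpha\|m_v\|_1\le\bar u_v+2^{-p}$, and hence $\alpha\sum_v\|m_v\|_1\le2$.

The constraint on $x^2_2$ bounds each diagonal entry of $\alpha(\mathrm{Id}-\sum_vvm_v^\top)$ by $1/p$. Taking the trace gives
$$\alpha p\le1+\alpha\sum_v\|m_v\|_1\le3.\qquad∎$$

### 4.4 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Theorems 1 and 2 give an affine policy that is safe at level $\alpha'=\alpha/\rho$ over the horizon $2H$. We average its time shifts.

Let $\Phi=P+RMO$. The matrix $\alpha'\Phi$ has at most $2H(n+m)$ nonzero rows, each of $\ell_1$ norm at most $r_1$. So some $s\in\{0,\dots,H-1\}$ satisfies
$$\alpha'\sum_t\|\Phi_{ts}\|_\infty\le2(n+m)r_1. \tag{8}$$

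Fix a disturbance sequence of level $\alpha'$, extended by zero to negative times. For each $j\in\mathbb Z$, run a copy of the finite-horizon closed loop with the following disturbance:

- zero before stage $s$;
- $w_j+(Ax^0_j,0)$ at stage $s$;
- $w_{j+\tau}$ at stage $s+\tau$, for $\tau\ge1$.

The purified outputs of this copy are zero before stage $s$, and then equal $\eta_j,\eta_{j+1},\dots$.

For $1\le\tau\le H+1$, let $z^{j,\tau}=(x^{j,\tau},u^{j,\tau})$ be its state and input at stage $s+\tau$. By safety and linearity,
$$z^{j,\tau}\in\mathcal Z+\Phi_{s+\tau,s}(Ax^0_j,0),\qquad\|Ax^0_j\|_\infty\le\alpha'\kappa. \tag{9}$$
In particular, $\|z^{j,\tau}\|_\infty\le2\kappa r_1$. Define
$$(\tilde x_t,u_t)=\frac1H\sum_{\tau=1}^Hz^{t-\tau,\tau}.$$
Then $u_t$ is a fixed affine function of $\eta_{t-H},\dots,\eta_{t-1}$, so it defines a stationary policy. By (8) and (9), the pair $(\tilde x_t,u_t)$ is within $2(n+m)\kappa r_1/H$ of $\mathcal Z$.

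Telescoping gives
$$\tilde x_{t+1}=A\tilde x_t+Bu_t+w^x_t+\frac{x^{t,1}-x^{t-H,H+1}}{H}.$$
The true state, held at its equilibrium for $t\le0$, is a bounded solution of this recursion without the last term. Hence $\|x_t-\tilde x_t\|_\infty\le4\kappa^2r_1/H$.

By the choice of $H$, the true pair is within $r_0/2$ of $\mathcal Z$, so it lies in $\frac32\mathcal Z$. Halving the offset and the disturbances gives $\frac34\mathcal Z$. If $\mathcal Z$ is symmetric, the opposite offset works too, and so does zero by convexity. ∎

*Proof of Corollary 1.* We follow the buffer-zone argument of Li, Das, and Li (2021). Restrict $\theta$ to the orthogonal complement of the parameters that always produce zero input. Then $\Omega$ is compact and convex.

The map $\theta\mapsto z_t(\theta)$ is affine. Its linear part is uniformly bounded and can be computed from the purified outputs. Let $\ell_t$ be the revealed subgradient. Starting from $\theta^\circ$, run projected gradient descent with stepsize $T^{-1/2}$ on the losses $\ell_t^\top z_t(\theta)$ over the set $(1-\epsilon)\Omega+\epsilon\theta^\circ$.

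The iterates move by $O(T^{-1/2})$ per stage, and $\sum_tt\|A^t\|_\infty$ is finite. Hence
$$\|z_t-z_t(\theta_t)\|_\infty\le c\,T^{-1/2},$$
where $c$ does not depend on $T$ or $\epsilon$. Also $z_t(\theta_t)\in(1-\epsilon/4)\mathcal Z$. The choice $\epsilon=4c/(r_0\sqrt T)$, which is at most one for large $T$, therefore ensures safety.

By convexity, the regret against $\theta$ is at most $\sum_t\ell_t^\top(z_t-z_t(\theta))$. This splits into the tracking error, the regret of gradient descent, and the cost of replacing $\theta$ by $(1-\epsilon)\theta+\epsilon\theta^\circ$. Each part is $O(\sqrt T)$. ∎

## 5 Supplementary Proofs

### 5.1 Proof of Lemma 1

Consider (3) at level $1/\rho$. The convex function $\max_ig_i$ depends only on $(R\bar u,RMO)$, which ranges over a linear space. Its sublevel sets in that space are bounded, because the polytopes are bounded and $\mathcal W$ has nonempty interior. So the minimum is attained, and by hypothesis it is positive.

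At a minimizer, zero is a convex combination of subgradients of the active $g_i$. Let the weights be $q_i$. Each such subgradient corresponds to a maximizer $w^i\in\mathcal W$ in (3). Consequently, the affine function
$$(\bar u,M)\mapsto\sum_iq_ia_i^\top R\bar u+\frac1\rho\operatorname{tr}(SP)+\frac1\rho\operatorname{tr}(M\,OSR)-\beta$$
is constant and equals the positive minimum. Since $\bar u$ and the blocks $M_{ts}$ with $s<t$ are free, (4) follows. ∎

### 5.2 Proof of Lemma 2

The inputs of the safe controller are bounded on $\mathcal W$, so we may clip $\varphi$ to be bounded everywhere. Let $\omega$ have a smooth symmetric density supported in $\mathcal W$, and put
$$U(w)=\mathbb E\,\varphi\big(O(w+\omega)/2\big).$$
This map is smooth, and $U_t$ depends only on $(Ow)_{<t}$. Thus $\nabla U(w)=M(w)O$ for a strictly block lower triangular $M(w)$. The second identity in (4) gives $\operatorname{tr}(SRM(w)O)=0$, which proves the trace identity.

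For $w\in\mathcal W$, the vector $Z(w)$ is an average of safe trajectories, so $\zeta_i(w)\ge0$. By the first identity in (4),
$$\sum_i\zeta_i(w)+\sum_i\zeta_i(-w)=2\beta.$$
Both sums are nonnegative, so each is at most $2\beta$. ∎

### 5.3 Proof of Lemma 3

Write $I=[t_1,t_2)$ and $J=[t_2,t_3)$.

**Proof of (i).** For a disturbance $h$ supported on $I$, let $\Lambda_kh$ consist of $O_{II}h$ and the zero-input state that $h$ produces at time $t_2$. If $\Lambda_kh=0$, then $Oh=0$ and $(Ph)_J=0$. Hence $Z_J(w+h)=Z_J(w)$.

**Proof of (ii).** Let $\mathcal V$ be the space of disturbance-free trajectories on $J$, with arbitrary inputs and an arbitrary state at time $t_2$. The vector $Z(w)$ is a trajectory of (1) under the disturbance $w/2$. So changing only $w_I$ changes $Z_J$ by an element of $\mathcal V$. Take
$$\mathcal T_k=\{(q_ia_i^\top z)_{t(i)\in J}:z\in\mathcal V\}.$$

**Proof of (iii).** We have $Y_k\mathcal T_k=S_{IJ}\mathcal V$. By (4) and triangularity,
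$$0=(OSR)_{IJ}=O_{II}S_{IJ}R_{JJ}+O_{II}S_{I,\ge t_3}R_{\ge t_3,J}+O_{I,<t_1}(SR)_{<t_1,J}.$$
The matrix $R_{\ge t_3,J}$ factors through the state at time $t_3$. The matrix $O_{I,<t_1}$ factors through the state at time $t_1$. Each has rank at most $n$, so
$$\operatorname{rank}(O_{II}S_{IJ}R_{JJ})\le2n.$$

The space $\mathcal V$ is the sum of the range of $R_{JJ}$ and a space of dimension at most $n$. Therefore $\dim O_{II}S_{IJ}\mathcal V\le3n$. The state component of $\Lambda_k$ adds at most $n$ more dimensions. ∎

### 5.4 Proof of Lemma 4

The covariance matrices of $(\xi,\psi)$ that satisfy $\Lambda(Y'-Y)\mathcal T=0$ form a nonempty convex set. Suppose none of them has all diagonal entries below $2\sqrt r$. By separation, some probability weights on the coordinates make the weighted variance at least $2\sqrt r$ throughout the set.

Mix these weights with the uniform weights in the ratio $3:1$. This gives positive weights $(\mu,\nu)$ of total mass one such that, throughout the set,
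$$\sum_j\mu_j\mathbb E\xi_j^2+\sum_i\nu_i\mathbb E\psi_i^2\ge\tfrac32\sqrt r. \tag{10}$$

Let $D_1=\operatorname{diag}(\sqrt{\mu_j})$ and $D_2=\operatorname{diag}(\sqrt{\nu_i})$. Then
$$\|D_1YD_2\|_F^2\le\Big(\sum_j\mu_j\Big)\Big(\sum_i\nu_i\Big)\le\tfrac14.$$

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $(\ker\Lambda D_1^{-1})^\perp$ and $D_2^{-1}\mathcal T$. The matrix $\Pi_1D_1YD_2\Pi_2$ has rank at most $r$, so its nuclear norm is at most $\sqrt r/2$. By the singular value decomposition, it equals $X_1X_2^\top$ with $\|X_1\|_F^2+\|X_2\|_F^2\le\sqrt r$.

For a standard Gaussian vector $g$, set $\xi=D_1^{-1}X_1g$ and $\psi=D_2^{-1}X_2g$. The choice of projections gives $\Lambda(Y'-Y)\mathcal T=0$. The weighted variance is at most $\sqrt r$, which contradicts (10). ∎

## 6 Conclusion and Future Work

This paper compares affine policies with all nonlinear controllers under noisy measurements and affine constraints. Up to logarithmic factors, the worst-case loss in disturbance level is $n$ in general, and $\sqrt n$ for problems of polynomial size with box disturbances.

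Several questions remain: (i) whether the logarithms in Theorems 1 and 4 can be removed, (ii) whether the bounds hold for asymmetric disturbance sets, and (iii) what regret is achievable against nonlinear output-feedback controllers, since Corollary 1 compares only with affine ones.
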